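# Differential Privacy and Long-Horizon Estimation in Nonlinear Multi-agent Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A trusted aggregator shares, in real time and for $T$ steps, the average of the bounded scalar outputs of $N$ agents, who may use the shared values as feedback. When the dynamics are nonlinear and do not forget, a single input can affect every later output. We show that for agents with at most $e^H$ states and arbitrary known dynamics, each initial state and each single input can be kept $(\varepsilon,\delta)$-differentially private, for $\varepsilon\le1$ and $\delta\le 1/e$, with time-averaged mean-square error $O\big(\log^{3/2}T\,\sqrt{H\log(1/\delta)}/(\varepsilon N)\big)$. For small $\varepsilon,\delta$ and long horizons, this is optimal in the worst case over systems, up to the logarithmic factors. Polylogarithmic dependence on $T$ also holds, with slower decay in $N$, under pure differential privacy, and under $\ell_1$-metric privacy for agents with bounded continuous states and bounded incremental gain. The estimators are biased, and under pure privacy they have to be: for a population of rotors, unbiased estimation requires polynomially many agents in $T$, whereas polylogarithmically many suffice with bias.

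**Keywords:** differential privacy, unbiased estimation, nonlinear multi-agent control systems, observers, continual observation

## 1. INTRODUCTION

Generators on a grid, thermostats in a district and vehicles on a road network all perform better when they know an aggregate of the population, called the environmental state. Broadcasting this aggregate at every time step also gives an adversary repeated measurements of each agent. Since such systems run for a very long time, a basic design question is how large the population must be, as a function of the horizon, for the broadcast to be both private and accurate.

Wang, Mitra and Dullerud (2017) study this trade-off for linear agents with an invertible input matrix. They protect the agents' profiles, which consist of initial states and inputs, in the $\ell_1$ metric. For unbiased estimation of each component of the average profile, they obtain the minimum variance $2/(N\varepsilon)^2$, which does not depend on the horizon $T$.

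In that setting the average obeys a closed equation of its own. For nonlinear agents it generally does not. If the environmental state is the average of $\cos\phi_i(t)$ over rotor angles $\phi_i$, then one impulse on one rotor can change all later values, in a pattern that depends on that rotor's later private inputs. Output noise calibrated to this sensitivity has variance polynomial in $T$.

In this work, we first show that unbiased estimation cannot avoid this difficulty. For rotors, every unbiased $\varepsilon$-differentially private mechanism has variance polynomial in $T$ (Theorem 1). We then show that the difficulty disappears when bias is allowed. For agents with at most $e^H$ states, bounded outputs and arbitrary dynamics, a causal $(\varepsilon,\delta)$-differentially private mechanism attains the time-averaged mean-square error

$$O\left(\frac{\log^{3/2}T\,\sqrt{H\log(1/\delta)}}{\varepsilon N}\right),$$

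also in closed loop (Theorem 4). No stability assumption is needed. Up to the logarithmic factors, this error is already necessary for some agents whose states never move, when $\varepsilon,\delta$ are small and $T$ is large (Proposition 6). We also treat pure privacy, continuous states with the $\ell_1$ metric, and accuracy at all times simultaneously. For causal mechanisms under pure privacy, we do not obtain a matching exponent of $N$.

Earlier horizon-efficient mechanisms use linearity or forgetting. Linear filters are treated by Le Ny and Pappas (2014). For an integrator, the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) is unbiased and has polylogarithmic error, which is now known to be of optimal order under pure privacy (Bairaktari et al., 2026; Harrison and Leeman, 2026). Nonlinear designs rely on contraction or incremental stability (Le Ny, 2015; Kawano and Cao, 2020). Without these properties, even agents that are integer counters have been difficult (Jain et al., 2023). Aamand et al. (2026) ask whether the number of nonzero counters among $N$ can be tracked with error $o(N)$ when $T$ is a large polynomial in $N$. Conflicts between privacy and unbiasedness are known in statistical mean estimation (Kamath et al., 2023), whereas the one found here is caused by the dynamics.

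The closest techniques are private multiplicative weights (Hardt and Rothblum, 2010) and the projection mechanism (Nikolov et al., 2013), which give the rate above, without the dependence on $T$, for a fixed database. Our problem differs in three respects. First, new private data arrive at every step, so treating a profile as one record would make the logarithm of the data universe linear in $T$. Second, the map from an earlier state to a later output is itself private, so a learned estimate of that state cannot simply be propagated and published. Finally, the shared values act on the agents. We address these points with a cascade of observers, each of which has half the memory of the one it learns from. Each observer has $\ell_2$ gain one, so that errors add along the cascade instead of multiplying.

Section 2 sets up the model. Section 3 gives the obstruction for unbiased estimation. Section 4 constructs the mechanisms and states the performance bounds, and Section 5 concludes. The longer proofs are in the appendices.

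## 2. PRELIMINARIES

Time runs over $t=0,\dots,T-1$, where $T\ge2$, and we put $L=\lceil\log_2T\rceil$. The letters $c$ and $C$ denote positive universal constants. We write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|z|/b}/(2b)$, whose variance is $2b^2$. All maps are assumed measurable.

Agent $i\in[N]$ has a state $y_i(t)$ in a set $\mathcal Y$ and a local input $\theta_i(t)$. The system is

$$y_i(t+1)=F_{i,t}\big(y_i(t),\theta_i(t),X(0),\dots,X(t)\big),\qquad x(t)=\frac1N\sum_{i=1}^N g_{i,t}(y_i(t)). \tag{1}$$

Here $x(t)$ is the environmental state and $X(t)$ is the randomized value shared by the aggregator. The maps $F_{i,t}$ and $g_{i,t}$ are public, and $|g_{i,t}|\le1$. Local feedback laws are included in $F_{i,t}$.

The private data are the profiles $D=\{D_i\}_{i\in[N]}$, where $D_i=(y_i(0),\theta_i(0),\dots,\theta_i(T-2))$. Each initial state and each input is called an *entry* of $D$. A mechanism is *causal* if it produces $X(t)$ without using inputs from time $t$ onward. If the maps $F_{i,t}$ do not depend on $X$, the system is *open-loop*, and noncausal mechanisms also make sense. Performance is measured by

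$$\mathrm{MSE}=\sup_D\frac1T\sum_{t=0}^{T-1}\mathbb E\big(X(t)-x(t)\big)^2 .$$

Let $\|D-D'\|_0$ be the number of entries in which $D$ and $D'$ differ. When the entries are real vectors, let $\|D-D'\|_1$ be the $\ell_1$ distance.

**Definition 1.** For $p\in\{0,1\}$, a mechanism is *$\varepsilon$-differentially private in $\ell_p$* if for all $D,D'$ and all events $\mathcal X$,

$$\mathbb P[X_D\in\mathcal X]\le e^{\varepsilon\|D-D'\|_p}\,\mathbb P[X_{D'}\in\mathcal X],$$

where $X_D$ is the whole shared sequence. It is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P[X_D\in\mathcal X]\le e^{\varepsilon}\mathbb P[X_{D'}\in\mathcal X]+\delta$ whenever $\|D-D'\|_0=1$.

The case $p=1$ is the definition of Wang et al. (2017). The other two notions are usually called event-level privacy. None of them hides an arbitrary replacement of a whole profile at cost $\varepsilon$. That requirement would force $N$ to grow polynomially in $T$, even for memoryless agents (Bun et al., 2014).

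**Assumption 1.** We use the following conditions where indicated.

(A1) There are $H\ge1$, $\gamma\ge0$ and a set $\mathcal Y_0\subseteq\mathcal Y$ with $|\mathcal Y_0|\le e^H$ such that the following holds. For each agent, time $s$ and state $y$, there is a representative $y^\circ\in\mathcal Y_0$. The trajectories started from $y$ and $y^\circ$ at time $s$, under any common inputs and shared values, have outputs within $\gamma$ of each other at all times $s\le t<T$.

(A2) States and inputs are real vectors. For some $\Gamma>0$, any two trajectories of an agent started at any time $s$, under common shared values, satisfy for $t\ge s$

$$|g_{i,t}(y(t))-g_{i,t}(y'(t))|\le\Gamma\Big(\|y(s)-y'(s)\|_1+\sum_{s\le k<t}\|\theta(k)-\theta'(k)\|_1\Big).$$

Every system with $|\mathcal Y|\le e^H$ satisfies (A1) with $\gamma=0$. Condition (A2) does not require perturbations to decay. If (A2) holds and $\mathcal Y$ lies in an $\ell_1$ ball of radius $R$ in $\mathbb R^n$, then a maximal $(\gamma/\Gamma)$-separated set gives (A1) for any $\gamma>0$, with $H=\max\{1,\,n\ln(1+2\Gamma R/\gamma)\}$.

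## 3. DIFFERENTIAL PRIVACY AND UNBIASED ESTIMATION

A *rotor* is an open-loop agent whose state lies on the unit circle of $\mathbb R^2$ and is rotated by the angle $\theta_i(t)$ at time $t$. Its output is the first coordinate. Rotors satisfy (A2) with $\Gamma=1$. A mechanism is *unbiased* if $\mathbb EX(t)=x(t)$ for all $t$ and $D$. In that case, MSE is the worst-case average variance.

**Theorem 1.** Consider $N$ rotors, with $T$ a power of two. Every mechanism, causal or not, that is $\varepsilon$-differentially private in $\ell_0$ satisfies

$$\mathrm{MSE}\ge\frac14\Big(1-\frac{1+e^{N\varepsilon}}{T}\Big). \tag{2}$$

If it is also unbiased, then

$$\mathrm{MSE}\ge\frac{T^{\kappa(\varepsilon)}-1}{N^2},\qquad \kappa(\varepsilon)=\log_2(1+e^{-\varepsilon}). \tag{3}$$

For privacy in $\ell_1$, both bounds hold with $\pi\varepsilon$ in place of $\varepsilon$.

The proof, in Appendix A, uses only two states and the inputs $0$ and $\pi$. By (2), no error bound that vanishes as $N\to\infty$ can be independent of $T$. The exponent in (3) is always positive, and it tends to one as $\varepsilon\to0$.

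## 4. DIFFERENTIAL PRIVACY AND ESTIMATION IN NONLINEAR MULTI-AGENT SYSTEMS

The mechanisms of this section assume (A1). Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/e$.

### 4.1 An Observer with Gain One

An *observer started at time $s$* runs inside the aggregator. For each agent $i$ and each $y\in\mathcal Y_0$, it simulates a copy of the agent that starts from $y$ at time $s$ and is driven by the true inputs and the shared values. Let $q_i(y,t)$ be the output of this copy. The observer keeps probability vectors $p_i$ on $\mathcal Y_0$, initially uniform. Its estimate is

$$u(t)=\frac1N\sum_i\sum_{y\in\mathcal Y_0}p_i(y)\,q_i(y,t). \tag{4}$$

A *correction* $(r,\tau)$ multiplies each $p_i(y)$ by $e^{rq_i(y,\tau)}$ and normalizes each $p_i$.

Once the corrections and the shared values are fixed, the $i$th term of (4) depends only on the inputs of agent $i$ from time $s$ on. This property will give privacy. Accuracy will come from the next lemma. It is a product form of the $H^\infty$ inequality for adaptive filters (Hassibi et al., 1996; Kivinen et al., 2006).

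**Lemma 2.** Let $v(t)$ be given by (4) with fixed probability vectors $\pi_i$ in place of $p_i$. For any sequence of corrections $(r_k,\tau_k)$, let $u_k$ be the value of (4) at $\tau_k$ with the weights held just before the $k$th correction, and let $v_k=v(\tau_k)$. Then

$$\sum_k(u_k-v_k)^2\le\sum_k(u_k+r_k-v_k)^2+2H. \tag{5}$$

*Proof.* The potential $\Phi=N^{-1}\sum_i\mathrm{KL}(\pi_i\|p_i)$ is nonnegative and initially at most $H$. Since $|q_i|\le1$, Hoeffding's lemma gives

$$\ln\sum_yp_i(y)e^{rq_i(y,\tau)}\le r\sum_yp_i(y)q_i(y,\tau)+r^2/2.$$

Hence the $k$th correction changes $\Phi$ by at most

$$r_k(u_k-v_k)+\tfrac12r_k^2=\tfrac12\big[(u_k+r_k-v_k)^2-(u_k-v_k)^2\big].$$

Summing over $k$ gives (5). ∎

### 4.2 A Cascade of Observers

Fix an integer $m\ge1$, and let $J\le L$ be the least positive integer with $m2^J\ge T$. If $J\ge2$, append steps with zero output and no inputs, so that the horizon becomes $m2^J<2T$.

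At level $j$, divide time into consecutive *slots* of length $2^j$ and consecutive *blocks* of $m$ slots. Put $u_J=x$ and $u_0=0$. For $1\le j<J$, let $u_j$ be the estimate of an observer that is started afresh at the beginning of each level-$j$ block.

For $0\le j<J$, in each level-$j$ slot, draw a uniform time $\tau$ and a noise $\xi$ with mean zero and variance $\sigma^2$. All these draws are independent. Form the noisy innovation

$$z=u_{j+1}(\tau)-u_j(\tau)+\xi, \tag{6}$$

and use it as follows.

- If $j\ge1$, wait until the slot has ended. Then apply the correction $(r,\tau)$ to observer $j$, where $r$ is $z$ clipped to $[-2,2]$.
- If $j=0$, the slot is a single time $t$. Share $z$, clipped to $[-1,1]$, as $X(t)$.

The mechanism is causal and simulates at most $NL|\mathcal Y_0|$ agent steps per time step. The true environmental state is measured at most $2m$ times over the whole horizon.

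**Proposition 3.** The cascade satisfies

$$\mathrm{MSE}\le16L^2\gamma^2+4L\big(\sigma^2+2H/m\big). \tag{7}$$

Moreover, it is

(i) $(\varepsilon,\delta)$-differentially private if $\xi$ is Gaussian with $\sigma^2=16mL/(\rho N^2)$, where $\rho=\varepsilon^2/(9\ln(1/\delta))$;

(ii) $\varepsilon$-differentially private in $\ell_0$ if $\xi\sim\mathrm{Lap}(8mL/(\varepsilon N))$;

(iii) $\varepsilon$-differentially private in $\ell_1$ if (A2) holds and $\xi\sim\mathrm{Lap}(12m^2L\Gamma/(\varepsilon N))$.

The proof is in Appendix B.

### 4.3 Performance Bounds on Estimating the Environmental State

Optimizing $m$ gives the main result.

**Theorem 4.** When (A1) holds, the system (1) has causal mechanisms with $\mathrm{MSE}\le C(L^2\gamma^2+E)$, where

(i) $E=L^{3/2}\sqrt{H\ln(1/\delta)}/(\varepsilon N)$ for $(\varepsilon,\delta)$-differential privacy;

(ii) $E=L^{5/3}\big(H/(\varepsilon N)\big)^{2/3}$ for $\varepsilon$-differential privacy in $\ell_0$;

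(iii) $E=L^{7/5}\big(\Gamma H^2/(\varepsilon N)\big)^{2/5}$ for $\varepsilon$-differential privacy in $\ell_1$, when (A2) also holds.

*Proof.* In the three cases, let $m_*$ be, respectively,

$$N\sqrt{\rho H/L},\qquad \big(H\varepsilon^2N^2/L^2\big)^{1/3},\qquad \big(H\varepsilon^2N^2/(\Gamma L)^2\big)^{1/5}.$$

In each case $LH/m_*$ is a constant multiple of $E$. If $m_*<1$, then $LH/m_*>1$ and the mechanism $X\equiv0$ suffices. Otherwise take $m=\lceil m_*\rceil\le2m_*$ in Proposition 3. Then $\sigma^2\le CH/m_*$, and (7) gives the claim. ∎

For rotors, we can take $\gamma=c\alpha/L$ and $H=O(\ln(L/\alpha))$. Combining Theorems 1 and 4 then gives an exponential separation under the privacy definition of Wang et al. (2017).

**Corollary 5.** Fix $\varepsilon\le1$ and $\alpha>0$ with $\alpha^2<1/8$, and let $T\ge4$ be a power of two. For rotors under $\varepsilon$-differential privacy in $\ell_1$, a causal mechanism attains $\mathrm{MSE}\le\alpha^2$ with $N=O_{\alpha,\varepsilon}(\log^4T)$ agents. Every mechanism with this accuracy needs $N\ge\ln(T/2-1)/(\pi\varepsilon)$, and every unbiased one needs $N\ge\alpha^{-1}\sqrt{T^{\kappa(\pi\varepsilon)}-1}$.

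The following lower bounds adapt the fingerprinting and packing arguments for static databases (Bun et al., 2014, 2017; Hardt and Talwar, 2010). They are proved in Appendix C.

**Proposition 6.** Let $d\ge1$ be an integer, $\varepsilon\le1/16$ and $T\ge Nd$. In each case below, there is an open-loop system with $2^d$ states per agent for which every mechanism, causal or not, satisfies

(i) $\mathrm{MSE}\ge c\min\{1,\sqrt d/(\varepsilon N)\}$ if it is $(\varepsilon,\delta)$-differentially private with $\delta\le\varepsilon/\sqrt d$;

(ii) $\mathrm{MSE}\ge c\min\{1,d/(\varepsilon N)\}$ if it is $\varepsilon$-differentially private in $\ell_0$.

In this range, Theorem 4(i), together with the trivial bound $\mathrm{MSE}\le1$, is therefore optimal for finite-state agents within a factor $O(L^{3/2}\sqrt{\ln(1/\delta)})$. For pure privacy, the lower bound can be matched if causality is dropped.

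**Theorem 7.** Suppose that (A1) holds, that the system is open-loop, and that each entry of $D$ takes at most $A$ values. Then there is a noncausal mechanism, $\varepsilon$-differentially private in $\ell_0$, with

$$\mathrm{MSE}\le C\Big(L^2\gamma^2+\frac{L^{3/2}\sqrt{H\ln(NTA)}}{\varepsilon N}\Big).$$

When $\gamma=0$ and $A\le e^H$, this is $H/(\varepsilon N)$ up to logarithmic factors in $N$ and $T$. The proof, in Appendix D, applies the likelihood-envelope and Maurey sampling ideas of Fitzsimons (2026) to the cascade.

**Remark 8.** Suppose that the agents are also coupled physically, so that $F_{i,t}$ has $x(t)$ as a further argument. The aggregator can apply Theorem 4 to a simulated population with the same profiles, in which this argument is replaced by $X(t)$. Let $\tilde x$ be the simulated environmental state. The simulated system is the physical one with the disturbance $X-\tilde x$ added to the coupling signal. If the incremental $\ell_2$ gain from this disturbance to the environmental state is at most $\Gamma_0$, for all fixed profiles and shared values, then $\|X-x\|_2\le(1+\Gamma_0)\|X-\tilde x\|_2$. The bounds for the simulated system thus carry over with the factor $(1+\Gamma_0)^2$.

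### 4.4 Accuracy at Every Time

Replacing the random sampling in (6) by event-triggered corrections controls the largest error.

**Theorem 9.** Suppose that (A1) holds. Let $0<\alpha\le1$, $0<\beta\le1/2$ and $\Lambda=\ln(HT/(\alpha\beta))$. There is a causal mechanism that, for every $D$, has $\max_t|X(t)-x(t)|\le\alpha$ with probability at least $1-\beta$, and is

(i) $\varepsilon$-differentially private in $\ell_0$, provided that $\gamma\le\alpha/(4L)$ and $N\ge CH^2L^6\Lambda/(\varepsilon\alpha^5)$; or

(ii) $(\varepsilon,\delta)$-differentially private, provided that $\gamma\le\alpha2^{-\sqrt L-3}$ and $N\ge C\,8^{\sqrt L}\Lambda\sqrt{H\ln(1/\delta)}/(\varepsilon\alpha^2)$.

The proof is in Appendix E. Part (i) keeps the dependence on $T$ polylogarithmic. Part (ii) keeps the exponents of $H$ and $\alpha$ from Theorem 4(i), at the price of a factor $T^{o(1)}\Lambda$.

## 5. CONCLUSION

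For nonlinear agents, the population needed to share the environmental state privately is governed by the number of distinguishable states of one agent, and depends only polylogarithmically on the horizon. For finite-state agents under $(\varepsilon,\delta)$-differential privacy, we determined the worst-case mean-square error up to logarithmic factors, for small $\varepsilon,\delta$ and long horizons. Under pure privacy, requiring unbiasedness raises the population needed for rotors from polylogarithmic to polynomial in the horizon.

Two gaps remain. For causal mechanisms that are $\varepsilon$-differentially private in $\ell_0$, our bounds decay as $N^{-2/3}$ and $N^{-1}$, and we do not know the optimal exponent in $\ell_1$ either. The optimal powers of $\log T$ are also undetermined.

## Appendix A. PROOF OF THEOREM 1

With initial state $(\pm1,0)$ and inputs in $\{0,\pi\}$, a rotor can produce any output sequence $s\in\{\pm1\}^T$. For $1\le a<T$, let $S_a$ be the map that reverses the signs of all coordinates $t\ge a$. The profiles producing $s$ and $S_as$ differ only in the input at time $a-1$, and they differ there by $\pi$. It therefore suffices to treat privacy in $\ell_0$.

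Let $s$ be uniform. Suppose that a random vector $Z(s)\in\mathbb R^T$ has a law that changes by a factor of at most $e^\eta$ when $s$ is replaced by $S_as$. Put $W=s\odot Z(s)$, the coordinatewise product. Since $S_as$ is also uniform, every $\varphi\ge0$ satisfies

$$\mathbb E\varphi(W)\le e^\eta\,\mathbb E\varphi\big(s\odot Z(S_as)\big)=e^\eta\,\mathbb E\varphi(S_aW). \tag{A.1}$$

*Proof of (3).* Let agent 1 produce $s$, and let all other agents produce the constant 1. Take $Z_t=NX(t)-(N-1)$ and $\eta=\varepsilon$. We may assume that MSE is finite. Unbiasedness gives

$$\mathbb EW_t=1,\qquad \frac1T\sum_t\mathbb EW_t^2\le1+N^2\,\mathrm{MSE}.$$

Let $P$ and $Q$ be the sums of $W$ over the two halves of a dyadic interval. Applying (A.1) at its midpoint gives $\mathbb E(P+Q)^2\le e^\varepsilon\mathbb E(P-Q)^2$. By the parallelogram identity,

$$\mathbb E(P+Q)^2\le\frac{2}{1+e^{-\varepsilon}}\big(\mathbb EP^2+\mathbb EQ^2\big).$$

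Iterating over the $\log_2T$ dyadic scales yields

$$T^2\le\mathbb E\Big(\sum_tW_t\Big)^2\le T^{1-\kappa(\varepsilon)}\sum_t\mathbb EW_t^2,$$

which gives (3).

*Proof of (2).* Let all agents produce $s$. Take $Z_t=\operatorname{sign}X(t)$, with $\operatorname{sign}0=1$, and $\eta=N\varepsilon$. Let $M$ be the number of negative coordinates of $W$. Each of them corresponds to an error of at least one, so $\mathbb EM\le T\cdot\mathrm{MSE}$.

Call $a\in\{1,\dots,T-1\}$ *good* for $w$ if $w$ has a positive sum on every nonempty time interval of the form $[b,a)$ or $[a,b)$. Scanning from the left, the points $a$ that fail for $W$ on some $[a,b)$ can be covered by disjoint intervals with nonpositive sums. These intervals have total length at most $2M$. Symmetrically, at most $2M$ points fail on some $[b,a)$. Hence at least $T-1-4M$ points are good for $W$.

The events $\{a\text{ is good for }S_aW\}$ are disjoint. Indeed, if two of them held, with $a<a'$, then the sum of $W$ on $[a,a')$ would be both negative and positive. By (A.1),

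$$T-1-4\,\mathbb EM\le\sum_a\mathbb P[a\text{ is good for }W]\le e^{N\varepsilon}.$$

This gives (2). ∎

## Appendix B. PROOF OF PROPOSITION 3

*Accuracy.* If $J=1$, then $\mathrm{MSE}\le\sigma^2$. Assume $J\ge2$, and let $\|f\|^2$ denote the average of $\mathbb Ef(t)^2$ over the extended horizon.

Fix $1\le j<J$. On each level-$j$ block, with starting time $s$, let $\pi_i$ be the point mass at $y_i(s)^\circ$. The resulting signal $v$ satisfies $|v-x|\le\gamma$. Since $v-u_j\in[-2,2]$, clipping gives, at each sampled time,

$$|u_j+r-v|\le|u_j+z-v|=|u_{j+1}+\xi-v|.$$

The pair $(\tau,\xi)$ of a slot affects nothing until the slot has ended. It is therefore independent of the values of $u_j$, $u_{j+1}$ and $v$ in that slot, even in closed loop. Taking expectations in (5), dividing by $m$ and averaging over blocks gives

$$\|u_j-v\|^2\le\|u_{j+1}-v\|^2+w,\qquad w=\sigma^2+2H/m.$$

Put $e_j=\|u_j-x\|$. Then $e_J=0$ and $e_j\le\gamma+\sqrt{(e_{j+1}+\gamma)^2+w}$. For $a,b\ge0$ we have $\sqrt{(a+b)^2+w}\le a+\sqrt{b^2+w}$, so induction gives

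$$e_j\le2(J-j)\gamma+\sqrt{(J-j)w}.$$

Finally, $\|X-x\|^2\le e_1^2+\sigma^2$, whence $\|X-x\|\le2L\gamma+\sqrt{Lw}$. Returning to the original horizon costs a factor of at most two in the square. This proves (7).

*Privacy.* Condition on all sampling times, which are independent of $D$. List the innovations $z_1,z_2,\dots$ in the order in which their slots end. The shared sequence and all corrections are functions of this transcript. Given the earlier innovations, $z_k$ is independent noise added to a center

$$\mu_k(D)=\sum_i\mu_{k,i}(D_i;z_1,\dots,z_{k-1}),\qquad|\mu_{k,i}|\le2/N. \tag{B.1}$$

Fix a transcript. For $j<J-1$, a level-$j$ center depends on $D$ only through the inputs in the level-$(j+1)$ block containing its slot. This is because the observers appearing in (6) were started in that block. Such a block contains $2m$ level-$j$ slots, and level $J-1$ has at most $2m$ slots in total. Hence one entry of $D$ affects at most $2mL$ centers, each by at most $4/N$. For $\|D-D'\|_0=1$ and $\Delta_k=\mu_k(D)-\mu_k(D')$, every transcript thus satisfies

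$$\sum_k|\Delta_k|\le\frac{8mL}N,\qquad\sum_k\Delta_k^2\le\frac{32mL}{N^2}. \tag{B.2}$$

With $\mathrm{Lap}(b)$ noise, the log-likelihood ratio of the transcript is at most $\sum_k|\Delta_k|/b$. Changing one entry at a time proves (ii).

With Gaussian noise, (B.2) reads $\sum_k\Delta_k^2\le2\rho\sigma^2$. Under $D$, the log-likelihood ratio is at most $\rho+\sum_k\xi_k\Delta_k/\sigma^2$. The $\Delta_k$ are predictable, so the last sum has moment generating function at most $e^{\rho\lambda^2}$ at $\lambda$. With probability at least $1-\delta$, the log-likelihood ratio is therefore at most $\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon$. This proves (i).

For (iii), again fix a transcript. Suppose that the inputs of agent $i$ in an observer's block change by $h$ in $\ell_1$. By (A2), each $q_i(y,t)$ changes by at most $\Gamma h$. There are at most $m$ corrections, each with $|r|\le2$, so each unnormalized log-weight changes by at most $2m\Gamma h$.

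Interpolate linearly between the two vectors of log-weights. The derivative of the weighted mean of a function bounded by one is its covariance with the change in log-weights, which is at most $2m\Gamma h$ in absolute value. The $i$th term of (4) therefore changes by at most $(1+2m)\Gamma h/N\le3m\Gamma h/N$. The same bound holds for $u_J=x$, with $h=\|D_i-D_i'\|_1$.

Each center involves at most two estimates, and each entry affects at most $2mL$ centers. Thus $\sum_k|\Delta_k|\le12m^2L\Gamma\|D-D'\|_1/N$, which proves (iii). ∎

## Appendix C. PROOF OF PROPOSITION 6

Put $n=\min\{N,\lfloor\sqrt d/(16\varepsilon)\rfloor\}$ in case (i), and $n=\min\{N,\lfloor d/(8\varepsilon)\rfloor\}$ in case (ii). In both cases $n\ge1$.

**Lemma C.1.** There is a distribution of $y_1,\dots,y_n\in\{\pm1\}^d$ with the following property. If $f\in[-1,1]^d$ is private in the respective sense with regard to each $y_i$, and $\bar y$ is the average of the $y_i$, then $\eta:=d^{-1}\mathbb E\|f-\bar y\|_2^2\ge1/12$.

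*Proof.* In case (i), draw $p$ uniformly from $[-1,1]^d$, and then draw independent signs $y_{ib}$ with mean $p_b$. Put $Z_i=\langle f,y_i-p\rangle$. Differentiating the probability mass function gives

$$\mathbb E\Big[f_b\sum_i(y_{ib}-p_b)\,\Big|\,p\Big]=(1-p_b^2)\,\frac{\partial}{\partial p_b}\mathbb E[f_b\mid p].$$

Integrate by parts, and use $\mathbb E[p_b\bar y_b]=\mathbb Ep_b^2=1/3$ and the Cauchy–Schwarz inequality. This gives

$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle p,f\rangle\ge2d\big(1/3-\sqrt{\eta/3}\big). \tag{C.1}$$

Let $f'$ be the output when $y_i$ is replaced by a conditionally independent copy, and put $Z_i'=\langle f',y_i-p\rangle$. Then $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le d$. So the positive and negative parts of $Z_i'$ have equal means, each at most $\sqrt d/2$.

Both $Z_i$ and $Z_i'$ are bounded by $2d$ in absolute value. Applying privacy to their positive and negative parts gives

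$$\mathbb EZ_i\le\sqrt d\,\sinh\varepsilon+4d\delta\le5.1\,\varepsilon\sqrt d.$$

The left side of (C.1) is therefore at most $d/3$, and $\eta\ge1/12$.

In case (ii), let all the $y_i$ equal one uniform vector $y$. Comparing with the output on a fixed dataset gives $\mathbb Ee^{\langle f,y\rangle/2}\le e^{n\varepsilon+d/8}\le e^{d/4}$. By Jensen's inequality, $\mathbb E\langle f,y\rangle\le d/2$. Hence $\eta=d^{-1}\sum_b\mathbb E(1-f_by_b)^2\ge1/4$. ∎

Let $G$ be the largest power of two with $Gn\le N$, and let $U$ be a $G\times G$ Hadamard matrix. Form $G$ groups of $n$ agents, whose states lie in $\{\pm1\}^d$ and never change. The remaining agents have zero output.

Let time cycle through the pairs $(a,b)\in[G]\times[d]$. At the pair $(a,b)$, an agent of group $k$ with state $y$ outputs $U_{ak}y_b$. If $Y$ is the $G\times d$ matrix of group averages, the environmental states in one cycle form the matrix $(n/N)UY$.

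Since $T\ge Gd$, complete cycles cover at least half of the horizon. Let $\bar X$ be the average of the shared matrices over these cycles. Let $\hat Y$ be $(N/(nG))U^\top\bar X$, with its entries clipped to $[-1,1]$. Since $U^\top U=GI$ and $Gn>N/2$,

$$\frac1{Gd}\,\mathbb E\|\hat Y-Y\|_F^2\le\frac{N^2}{n^2G}\cdot2\,\mathrm{MSE}\le\frac{4N}n\,\mathrm{MSE}.$$

Draw the groups independently as in Lemma C.1, and apply the lemma to each row of $\hat Y$. This gives $\mathrm{MSE}\ge n/(48N)$, which implies both claims. ∎

## Appendix D. PROOF OF THEOREM 7

Put $\lambda=\ln(N^2TA)$, $\rho=\varepsilon^2/(16\lambda)$ and $s=4\lambda/\varepsilon\ge1$. Consider the Gaussian cascade with $\sigma^2=16mL/(\rho N^2)$, and choose $m$ as in the proof of Theorem 4(i). If $m_*<1$, then $X\equiv0$ again suffices. Otherwise (7) shows that this cascade has the claimed error. It remains to make it purely private.

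Condition on the sampling times, and let $f_D$ be the density of the transcript. Define

$$V_D(z)=\max_{D'}e^{-\varepsilon\|D-D'\|_0/2}f_{D'}(z).$$

The new mechanism draws a transcript with density proportional to $V_D$ and computes $X$ from it as before. Changing one entry of $D$ changes both $V_D$ and its integral by a factor of at most $e^{\varepsilon/2}$. So the mechanism is $\varepsilon$-differentially private in $\ell_0$.

For a profile collection $\tilde D$, let $f_{D,\tilde D}$ be the density of the Gaussian transcript with centers $\mu_k(D)+s(\mu_k(\tilde D)-\mu_k(D))$. Put

$$Q_D=\sum_{\tilde D}e^{-\lambda\|D-\tilde D\|_0}f_{D,\tilde D},\qquad\text{so that}\qquad\int Q_D\le(1+Ae^{-\lambda})^{NT}\le e^{1/N}.$$

We claim that $V_D\le Q_D$. Fix $z$ and $D'$. Independently for each $i$, let $\tilde D_i=D_i'$ with probability $1/s$, and let $\tilde D_i=D_i$ otherwise. By the additive form (B.1), the $k$th center of $f_{D,\tilde D}$ has mean $\mu_k(D')$ and variance $(s-1)\sum_i\Delta_{k,i}^2$, where $\Delta_{k,i}=\mu_{k,i}(D_i')-\mu_{k,i}(D_i)$.

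We always have $|\Delta_{k,i}|\le4/N$, and $\Delta_{k,i}\ne0$ for at most $2mL\|D_i-D_i'\|_0$ indices $k$. Hence $\sum_{k,i}\Delta_{k,i}^2\le2\rho\sigma^2\|D-D'\|_0$. Since the log-density is quadratic in the centers,

$$\begin{aligned}\ln Q_D(z)&\ge\mathbb E\big[\ln f_{D,\tilde D}(z)-\lambda\|D-\tilde D\|_0\big]\\&\ge\ln f_{D'}(z)-(s\rho+\lambda/s)\,\|D-D'\|_0 .\end{aligned}$$

As $s\rho+\lambda/s=\varepsilon/2$, the claim follows.

Thus $V_D\ge f_D$ and $\int(V_D-f_D)\le e^{1/N}-1\le2/N$. Squared errors are at most 4, so the new mechanism increases MSE by at most $8/N$. This is absorbed in the stated bound. ∎

## Appendix E. PROOF OF THEOREM 9

We use two published results.

*Threshold tests* (Dwork and Roth, 2014, Theorem 3.23). An instance of AboveThreshold adds $\mathrm{Lap}(2\Delta/\varepsilon_0)$ noise to a threshold once, and adds fresh $\mathrm{Lap}(4\Delta/\varepsilon_0)$ noise to each query. It reports whether the noisy query reaches the noisy threshold, and it stops at the first positive answer. It is $\varepsilon_0$-differentially private for adaptively chosen queries of sensitivity $\Delta$.

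*Concurrent composition* (Vadhan and Wang, 2021, Corollary 1.11, with Dwork and Roth, 2014, Theorem 3.20). Any interleaving of $K$ interactive $\varepsilon_0$-differentially private mechanisms is $\big(\varepsilon_0\sqrt{2K\ln(1/\delta)}+K\varepsilon_0(e^{\varepsilon_0}-1),\,\delta\big)$-differentially private.

*The mechanism.* In case (i), put $B=2$ and $a=\alpha/(4L)$. In case (ii), put $w=\lceil\sqrt L\rceil$, $B=2^w$ and $a=\alpha2^{-w-2}$. In both cases $\gamma\le a$. Let $J=\lceil\log_BT\rceil$ and $k=\lfloor2H/a^2\rfloor+1$.

Put $u_J=x$. For $0\le j<J$, let $u_j$ be the estimate of an observer that is restarted at every multiple of $B^j$. In case (i) only, observer $j$ is also restarted at each time at which a higher level is corrected. The time intervals between restarts are called *runs*. Level $J$ has a single run.

At time $t$, process the levels in the order $j=J-1,\dots,0$. Level $j$ first restarts, if a restart is due. It then tests $\zeta(u_{j+1}(t)-u_j(t))$, for $\zeta=\pm1$, against a threshold $h_j$ specified below. A positive answer triggers the correction $(\zeta a,t)$, and testing is repeated until both answers are negative.

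The tests use AboveThreshold with $\Delta=4/N$, with a new instance after each restart or correction. After $k$ corrections, no further tests are made in that run, so a run uses at most $k$ instances. The shared value is $X(t)=u_0(t)$. Level 0 restarts at every time, so $X(t)$ is a function of the test answers alone.

*Privacy.* Runs of level $j$ are nested in runs of level $j+1$. Fix all the answers. As in Appendix B, one entry of $D$ affects level-$j$ queries only within one run of level $j+1$.

In case (i), this run contains at most $k+2$ runs of level $j$. So at most $K=Jk(k+2)$ instances are affected. The probability of a given sequence of answers is a product over instances. Each affected factor changes by a factor of at most $e^{\varepsilon_0}$, and the others do not change. Hence $\varepsilon_0=\varepsilon/K$ gives $\varepsilon$-differential privacy.

In case (ii), the runs are fixed in advance, and the affected ones contain at most $K=JBk$ instances. All other instances can be simulated without knowing which of the two neighboring profile collections is used. Concurrent composition with $\varepsilon_0=\varepsilon/(3\sqrt{K\ln(1/\delta)})$ gives $(\varepsilon,\delta)$-differential privacy.

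*Accuracy.* At most $3kJT$ Laplace variables are drawn, each with scale at most $16/(N\varepsilon_0)$. With probability at least $1-\beta$, all of them are at most $a/2$ in absolute value, provided that

$$N\ge\frac{32\ln(3kJT/\beta)}{a\,\varepsilon_0}. \tag{E.1}$$

The logarithm is $O(\Lambda)$. In case (i), $J=L$ and $K=O(H^2L^5/\alpha^4)$. In case (ii), $J\le w$ and $K=O(w8^wH/\alpha^2)$. In both cases, (E.1) follows from the hypothesis on $N$.

We work on this event. A positive answer implies that the query is at least $h_j-a$, and a negative answer implies that it is at most $h_j+a$.

Suppose that, on each run of level $j$, the signal $u_{j+1}$ stays within $h_j-2a$ of some signal $v$ of the form in Lemma 2. Then every correction has $\zeta(v-u_j)\ge a$, and so

$$(u_j-v)^2-(u_j+\zeta a-v)^2\ge a^2.$$

By (5), a run has at most $2H/a^2<k$ corrections. Testing is then never suspended, and at all times

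$$|u_j-u_{j+1}|\le h_j+a. \tag{E.2}$$

In case (i), take $h_j=3a$. During a run of level $j$, level $j+1$ neither restarts nor changes its weights after the start of the run. At that start, move the weight of each of its copies to the representative of that copy's current state. If $j+1=J$, use the true states instead. By (A1), this defines a signal $v$ within $\gamma\le a$ of $u_{j+1}$ throughout the run. So (E.2) holds at every level, and $|X-x|\le4aL=\alpha$.

In case (ii), put $e_J=0$, $h_j=e_{j+1}+3a$ and $e_j=2e_{j+1}+4a$. Assume that $|u_{j+1}-x|\le e_{j+1}$ at all times. Define $v$ on each run from the representatives of the true states at its start. Then $|u_{j+1}-v|\le e_{j+1}+a=h_j-2a$, and (E.2) gives $|u_j-x|\le e_j$. By downward induction, $|X-x|\le e_0=4a(2^J-1)\le\alpha$. ∎
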